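# Phantom atoms and the noise floor of sparse dictionary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary learning rests on the premise that sparsity, rather than statistical independence, identifies the atoms that generate a collection of signals. The first guarantees for noisy signals in dimension $m$ required a sparsity $k\lesssim\sqrt m$ and had a resolution limited by the noise. We show that, once the coefficient values may be dependent, limitations of both kinds hold for every method. At any fixed level $\sigma$ of Gaussian noise and for $k\ge m^{1/2+\epsilon}$, two incoherent dictionaries that disagree on many atoms can be indistinguishable from polynomially many signals. This holds with uniformly random supports and with values that are bounded away from zero and nearly independent. We then determine the optimal resolution. With $n$ signals, the minimax error on the worst atom is of order $\min\{1,\sigma k/\sqrt{m\log n}\}$. The lower bound holds at every incoherent dictionary. We match it for well-conditioned square dictionaries up to linear sparsity, and for over-complete dictionaries in a range that includes sparsities on both sides of $\sqrt m$.

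## 1 Introduction

Many signals are well described by a few atoms of a suitable dictionary, and since Olshausen and Field (1997) it has been common to learn that dictionary from data. When the atoms are to be interpreted, one needs to know whether the data determine them, and to what accuracy.

Gribonval and Schnass (2010) and Geng et al. (2011) obtained local identifiability results without noise. Jenatton, Gribonval and Bach (2012) treated noisy signals, and proved that the sparse coding cost has a local minimum near the reference dictionary. Their result has two limitations. Its radius contains a noise term that does not decrease with the number of signals, and its coherence condition confines over-complete dictionaries to $k\lesssim\sqrt m$. They suggest that average-case arguments, as in Candès and Plan (2009), should improve the second scaling. Their sequel (Gribonval et al., 2015) stresses that identifiability comes from sparsity, and replaces independence of the coefficients by decorrelation.

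Later work did pass the square-root barrier, under independence or moment-symmetry assumptions on the coefficient values (Barak et al., 2015; Sun et al., 2017; Novikov and White, 2023). Wang et al. (2020) allow dependent values, for noiseless signals and square dictionaries. For independent coefficients and a square dictionary, Gaussian noise costs only polynomially many signals (Arora et al., 2012). The known minimax lower bounds also decay polynomially in $n$ (Jung et al., 2016; Peng, 2026). All of this suggests that the two limitations come from the proofs, or from the $\ell_1$ penalty.

We study noise and dependence together, and reach a different conclusion. Our contributions are as follows.

- We show that $k=\sqrt m$ is an information-theoretic barrier at every fixed noise level. Above it, a vanishing dependence between coefficients can imitate atoms that are not in the dictionary. We call these *phantom atoms*.
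- We prove that no estimator has worst-case resolution better than a constant times $\min\{1,\sigma k/\sqrt{m\log n}\}$.
- We construct an estimator, needing no initialization, that attains this resolution for square dictionaries and, in a restricted range of parameters, for over-complete ones.

The closest precedent for our logarithmic rate is the estimation of a Gaussian mean when a fraction of the observations are shifted (Cai and Jin, 2010; Kotekal and Gao, 2024). We borrow the Fourier approach of that literature. The new effect is that shifts hidden in many different coefficients add up to an entire atom.

## 2 Problem statement

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. The Dirac mass at $b$ is $\delta_b$, and $\gamma_\sigma$ is the density of $\mathcal N(0,\sigma^2)$. Unless stated otherwise, constants in $\lesssim$ depend only on the parameters $K,M,\epsilon$ below and on the order of the moment considered.

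### 2.1 Background on sparse coding

A dictionary is a matrix $D=[d_1,\dots,d_p]\in\mathbb R^{m\times p}$ with unit columns, where $m,p\ge2$. Given signals $x^1,\dots,x^n$, sparse coding minimizes
$$F_n(D)=\frac1n\sum_{i=1}^n\min_\alpha\Big\{\tfrac12\|x^i-D\alpha\|^2+\lambda\|\alpha\|_1\Big\}.$$
Our lower bounds apply to every function of the signals. They therefore cover any rule for choosing $\lambda$ and a local or global minimum of $F_n$.

### 2.2 Main objectives

Atoms can only be recovered up to order and sign. We measure the error on the worst atom,
$$\operatorname{dist}(D,D')=\min_{\pi,\ s\in\{\pm1\}^p}\ \max_j\|d_j-s_jd'_{\pi(j)}\|,$$
where $\pi$ ranges over permutations. Our goal is to find the smallest error that can be guaranteed without knowing the joint law of the coefficient values.

### 2.3 Assumptions on the reference dictionary

The coherence is $\mu(D)=\max_{i\ne j}|\langle d_i,d_j\rangle|$. For a constant $K\ge2$ we consider two classes:
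$$\mathcal S_K=\{D:\ p=m,\ \|D\|\le K,\ \|D^{-1}\|\le K\},$$
$$\mathcal I_K=\{D:\ p\ge m,\ \|D\|\le K,\ \mu(D)\le K\sqrt{\log(m)/m}\}.$$
In the second class $p\le K^2m$. It contains the Hadamard–Dirac dictionary $[I,H]$, where $H$ is orthogonal with entries $\pm m^{-1/2}$.

### 2.4 Probabilistic model of sparse signals

Let $1\le k\le p/2$ and $\theta=k/p$. The signals are independent, and each is generated in three steps.

1. **Support.** The indicators $\chi_1,\dots,\chi_p$ are independent Bernoulli($\theta$) variables. Theorem 1 also covers the *fixed-size model*, in which the support is a uniformly random set of exactly $k$ indices.
2. **Coefficients.** A vector $\xi\in\mathbb R^p$ is drawn independently of the support, and $\alpha_j=\chi_j\xi_j$. Its law is *admissible* if $\mathbb E\xi_j^2\ge1$ and $\mathbb E\exp(\xi_j^2/M^2)\le2$ for all $j$. Here $M$ is a fixed constant, larger than a universal one. The entries of $\xi$ may be dependent.
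3. **Noise.** We observe $x=y+\sigma g$, where $y=D\alpha$ and $g\sim\mathcal N(0,I)$ is independent of $\alpha$.

The first two steps follow the Bernoulli-type model of Wang et al. (2020). A *model* is a dictionary together with a law for $\xi$. The parameters $p$, $k$ and $\sigma$ are known. We set
$$\tau=\frac{\sigma}{\sqrt{\log n}},\qquad \beta=\frac{\tau k}{\sqrt m}=\frac{\sigma k}{\sqrt{m\log n}}.$$

## 3 Main results

For even $r$, let $R_r$ be the orthogonal matrix obtained from the identity by rotating its first $r$ columns, in pairs, by $45^\circ$.

**Theorem 1 (Phantom atoms).** *Let $\nu$ be a symmetric, compactly supported law whose density is bounded below by a positive constant on some interval. Fix $\sigma>0$, $\epsilon\in(0,1/2)$ and $A\ge1$. Let $m$ be a large enough power of two, and let the integer $k$ and the even integer $r$ satisfy*
$$m^{1/2+\epsilon}\le k\le m/2,\qquad 2\le r\le km^{-\epsilon}.$$
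*In either support model, there are laws of $\xi$ for the dictionaries $D=[I,H]$ and $D'=[R_r,H]$ such that:*

*(i) under both, the conditional law of each $\xi_j$ given all the other entries lies between $(1-m^{-\epsilon/4})\nu$ and $(1+m^{-\epsilon/4})\nu$;*

*(ii) the two laws of $x$ are within $m^{-A}$ in total variation.*

Both dictionaries are unions of two orthonormal bases, with coherence at most $\sqrt{2/m}$. Yet $r$ atoms of each make an angle of at least $45^\circ$ with every atom of the other. Given $n=o(m^A)$ signals, any estimator therefore has error at least $3/8$, with probability at least $1/2-o(1)$, under one of the two models.

One may take $\nu$ uniform on $\pm[0.1,10]$. The dictionary $D$, the supports and the noise are then those of the experiments of Jenatton et al. (2012). The only change is the vanishing dependence allowed by (i).

The next theorem quantifies the obstruction at all sparsity and noise levels.

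**Theorem 2 (Noise floor).** *Let $\mu(D)\le1/2$, $0<\sigma\le1$ and $n\ge\max\{p,5\}$. There are a dictionary $D'$, differing from $D$ in one atom, and admissible laws for $D$ and $D'$, such that*
$$\operatorname{dist}(D,D')\ge c\min\{1,\beta\},\qquad \|D-D'\|\le1/2,$$
*and the two laws of $(x^1,\dots,x^n)$ are within $6/n^2$ in total variation. The constant $c>0$ is universal. If $D\in\mathcal I_K$, one can also require $D'\in\mathcal I_{K'}$, with $K'$ and $c$ depending only on $K$.*

Thus every estimator has error at least $\frac c2\min\{1,\beta\}$, with probability at least $1/3$, under one of the two models. Taking $D$ orthogonal gives this lower bound within $\mathcal S_K$. We now show that it is attained.

**Theorem 3 (Optimal resolution, square dictionaries).** *There are constants $c,C>0$, depending only on $K$ and $M$, such that the following holds. Let $0<\sigma\le1$ and assume:*

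- **(Sparsity)** $k\le cm$;
- **(Sample size)** $n\ge(m/\sigma)^C$.

*Then there is an estimator $\hat D$ such that, for every $D\in\mathcal S_K$ and every admissible law, $\operatorname{dist}(\hat D,D)\le C\beta$ with probability at least $1-n^{-1/8}$.*

**Theorem 4 (Optimal resolution, over-complete dictionaries).** *Fix $\epsilon\in(0,1/32]$. The same conclusion holds over $\mathcal I_K$, with $C$ depending also on $\epsilon$, if $0<\sigma\le1$ and:*

- **(Noise)** $\tau\ge m^{-1/16}$;
- **(Sparsity)** $m^\epsilon\tau^{-3}\le k\le m^{1/2-\epsilon}\tau^{-1}$;
- **(Sample size)** $n\ge(m/\sigma)^C$.

**The square-root transition.** Fix $\sigma\in(0,1]$, and consider $\mathcal I_K$ with $K$ large, $m$ a power of two and $p=2m$. For $m^{2\epsilon}\le k\le m^{1/2-\epsilon}$, polynomially many signals suffice to recover all atoms with vanishing error. For $k=m^{1/2+a}$ with $a>0$, Theorem 2 shows that a small constant error requires $\log n\gtrsim\sigma^2m^{2a}$. For $a<1/16$, Theorem 4 matches this exponent, so the sample complexity is $\exp(m^{2a+o(1)})$.

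**The price of accuracy.** For square dictionaries, reaching a small error $t$ takes
$$n=\exp\Big(\Theta\Big(\frac{\sigma^2k^2}{m\,t^2}\Big)\Big)$$
signals, whenever the exponent exceeds a large multiple of $\log(m/\sigma)$. At linear sparsity, the optimal resolution is of order $\min\{1,\sigma\sqrt{m/\log n}\}$. The exponential cost needs both noise and dependence. It disappears when $\sigma\lesssim t\sqrt m/k$, and also when the coefficients are independent.

## 4 Architecture of the proofs

**Hiding a shift.** A coefficient equals zero with probability $1-\theta$, so translating its law destroys sparsity. After smoothing by the noise, however, a small translation can be imitated by modifying only the active values.

**Proposition 1.** *Let $0<\sigma\le1$ and $n\ge3$. There are a universal $c_0>0$, a law $P$, and laws $\nu_b$ for $|b|\le c_0\theta\tau$, such that*
$$\big\|\big((1-\theta)\delta_0+\theta\nu_b-P*\delta_b\big)*\gamma_\sigma\big\|_{1}\le6n^{-4}.$$
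*Each $\nu_b$ has second moment at least one and universally bounded sub-Gaussian norm.*

**Adding the shifts.** Doing this for every coefficient translates the signal by $Db$, for any vector $b$ with $\|b\|_\infty\le c_0\theta\tau$. Such a translation can have length of order $\theta\tau p/\sqrt m=\beta$. Making $b$ random gives Theorem 2. For Theorem 1 we hide the shifts by matching moments inside the support of $\nu$, a device familiar from Cai and Low (2011). Spreading a vector evenly over many atoms is the idea behind Kashin representations (Lyubarskii and Vershynin, 2010).

**Reduction to a stability inequality.** Call two models *$\eta$-close* if their noiseless characteristic functions $\varphi(u)=\mathbb Ee^{\mathrm i\langle u,y\rangle}$ differ by at most $\eta$ on the ball $\|u\|\le1/(2\tau)$.

**Proposition 2.** *Under the hypotheses of Theorem 3 or 4, there is an estimator that returns an admissible model in the class and, with probability at least $1-n^{-1/8}$, is $2n^{-1/8}$-close to the true model.*

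**Proposition 3.** *Assume the sparsity and noise conditions of Theorem 3 or 4. There is a constant $B$ such that, if $\tau\le1/B$, any two $m^{-B}$-close admissible models in the class satisfy $\operatorname{dist}(D,D')\lesssim\beta$.*

These two propositions imply Theorems 3 and 4. Indeed, for large $C$, the condition $n\ge(m/\sigma)^C$ gives both $\tau\le1/B$ and $2n^{-1/8}\le m^{-B}$.

**Control of the dependence.** Given $\xi$, the signal has mean $\theta D\xi$, whose length can reach $k/\sqrt m$. Proposition 3 must gain a factor $\tau$ over this. In the square case we compare the coordinates of $y$ in the two bases. In the over-complete case we first match most atoms with a quartic contrast, of the kind used by Barak et al. (2015) and Zhai et al. (2020). We then subtract the contribution of coefficients larger than $\tau$, using a threshold built from a sine. What remains of the conditional mean has size $\beta$, and a true atom stands out against it.

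## 5 Conclusion

With dependent coefficient values, the resolution of noisy dictionary learning is governed by $\sigma k/\sqrt{m\log n}$. At a fixed noise level, recovering every atom beyond $k=\sqrt m$ from polynomially many signals requires information on the joint law of the values.

Several questions remain open. Theorem 4 does not cover $\tau<m^{-1/16}$, very small $k$, or the window $m^{-\epsilon}<\beta<1$. Our estimator is not computationally efficient, and we do not know how close sparse coding comes to its rate. Finally, our hard instances are not exactly decorrelated, so they leave open the model of Gribonval et al. (2015).

## References

- S. Arora, R. Ge, A. Moitra and S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. *NIPS*, 2012.
- B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.
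- T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 2010.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- E. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, 2009.
- Q. Geng, H. Wang and J. Wright. On the local correctness of $\ell^1$ minimization for dictionary learning. arXiv:1101.5672, 2011.
- R. Gribonval, R. Jenatton and F. Bach. Sparse and spurious: dictionary learning with noise and outliers. *IEEE Trans. Inform. Theory*, 2015.
- R. Gribonval and K. Schnass. Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. *IEEE Trans. Inform. Theory*, 2010.
- R. Jenatton, R. Gribonval and F. Bach. Local stability and robustness of sparse dictionary learning in the presence of noise. arXiv:1210.0685, 2012.
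- A. Jung, Y. Eldar and N. Görtz. On the minimax risk of dictionary learning. *IEEE Trans. Inform. Theory*, 2016.
- S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 2010.
- A. Novikov and S. White. Dictionary learning for the almost-linear sparsity regime. *ALT*, 2023.
- B. Olshausen and D. Field. Sparse coding with an overcomplete basis set: a strategy employed by V1? *Vision Research*, 1997.
- G.-J. Peng. Separation-dependent inverse stability and minimax calibration of Bernoulli–Gaussian dictionaries. arXiv:2612.26997, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere I. *IEEE Trans. Inform. Theory*, 2017.
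- Y. Wang, S. Wu and B. Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. *JMLR*, 2020.
- Y. Zhai, Z. Yang, Z. Liao, J. Wright and Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR*, 2020.

## A Proof of Theorem 1

Lemmas 1–4 are stated and proved in Appendix F. In this section constants may depend on $\nu,\sigma,\epsilon$, and *negligible* means smaller than every power of $1/m$.

Choose $B_0$ such that $\nu$ is supported in $[-B_0+1,B_0-1]$. Let $I_0$ be an interval on which its density is bounded below. Set $L=\lceil\log m/\sqrt{\log\log m}\rceil$. Then $C^L=m^{o(1)}$ for every constant $C$, while $1/L!$ is negligible.

Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials of $I_0$. Their three-term recurrence gives $|e_l|+|e_l'|\le C^{l+1}$ on $[-B_0,B_0]$. For a signed measure $\pi$ on this interval, let $\Pi\pi$ be the measure on $I_0$ with density
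$$\sum_{l\le L}\Big(\int e_l\,d\pi\Big)e_l .$$
It has the same moments as $\pi$ up to order $L$, and in particular the same mass.

We treat the fixed-size model, with $p=2m$. Put
$$s=k^{-1/3},\qquad\theta'=(1-s)k/p,\qquad P=(1-\theta')\delta_0+\theta'\nu.$$
Let $D^*$ consist of the $2m+r$ atoms that belong to $D$ or $D'$. Let $x^*$ be the noisy signal generated by $D^*$ with i.i.d. coefficients of law $P$. We construct a model on $D$ that satisfies (i) and whose signal is at negligible distance from $x^*$. The same construction applies to $D'$, and the theorem follows.

**First step: expressing the extra atoms.** Let $v_1,\dots,v_r$ be the atoms of $D^*$ outside $D$, with coefficients $\alpha_l^*$. Then $\sum_l\alpha^*_lv_l=Db$, where $b$ vanishes on the first $m$ indices and equals $H^\top\sum_l\alpha_l^*v_l$ on the others. The vector $b$ is independent of the remaining coefficients of $x^*$.

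We have $\|H^\top v_l\|_\infty\le\sqrt{2/m}$. So each $b_j$ is a sum of independent centered terms, each of size $\lesssim m^{-1/2}\lesssim\theta'm^{-\epsilon}$, with total variance $\lesssim r\theta'/m\lesssim\theta'^2m^{-\epsilon}$. By Bernstein's inequality, $\|b\|_\infty\le\theta'm^{-\epsilon/3}$ outside a negligible event. On that event we reset $b=0$.

Up to a negligible error, $x^*$ is now generated by $D$ with coefficients that are independent given $b$, of laws $P*\delta_{b_j}$.

**Second step: restoring sparsity.** Define
$$\nu_j=\nu+\frac1{\theta'}\,\Pi(P*\delta_{b_j}-P).$$
Since $|\int e_l\,d(P*\delta_{b_j}-P)|\le C^{l+1}|b_j|$, the added density is at most $m^{-\epsilon/3+o(1)}$ in absolute value. It has mass zero and is supported on $I_0$, so $\nu_j$ is a probability law.

The laws $(1-\theta')\delta_0+\theta'\nu_j$ and $P*\delta_{b_j}$ share their moments up to order $L$. By Lemmas 1 and 2, replacing one by the other for all $j$ has a negligible effect on the signal. With $\theta$ in place of $\theta'$, this already treats Bernoulli supports.

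**Third step: fixing the size of the support.** Generate the Bernoulli support as $\{j:U_j\le\theta'\}$, where the $U_j$ are i.i.d. uniform on $[0,1]$ and independent of $b$. Let $J$ index the $k$ smallest $U_j$, and let $W$ be the next smallest value. Then $J$ is uniform and independent of $(b,W)$. Given $(J,W)$, the variables $U_j$, $j\in J$, are i.i.d. uniform on $[0,W]$.

By Chernoff's bound, $\theta'\le W\le(1+s)k/p$ outside a negligible event. When this holds, put $q=1-\theta'/W\le2s$, and otherwise put $q=0$. In the first case, given $(b,J,W)$, the coefficients vanish off $J$ and are independent on $J$, with laws $(1-q)\nu_j+q\delta_0$. Replace these laws by
$$\tilde\nu_j=\nu_j+q\,\Pi(\delta_0-\nu_j).$$
As $s\le m^{-\epsilon/3}$, the density of $\tilde\nu_j-\nu$ is again at most $m^{-\epsilon/3+o(1)}$, and is supported on $I_0$. So $\tilde\nu_j$ is a probability law between $(1\pm m^{-\epsilon/4})\nu$. The moments up to order $L$ are unchanged, so the effect on the signal is negligible.

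Finally, given $(b,W)$, draw all the $\xi_j$ independently from $\tilde\nu_j$. This vector is independent of $J$. The conditional law of $\xi_j$ given the other entries is a mixture of the laws $\tilde\nu_j$, which gives (i). ∎

## B Proof of Theorem 2

### B.1 Proof of Proposition 1

Fix an even Schwartz function $V$ whose Fourier transform $\hat V(\omega)=\int V(t)e^{\mathrm i\omega t}dt$ lies in $[0,1]$ and equals one on $[-4,4]$. Put
$$Z(t)=\frac1\tau V\Big(\frac t\tau\Big)e^{-t^2/2\sigma^2},\qquad f(t)=\frac1\tau\,\frac{e^{-t^2/4\sigma^2}}{1+t^2/\tau^2}.$$

**The kernel $Z$ imitates $\delta_0$.** With $G\sim\mathcal N(0,2/\sigma^2)$, we have
$$e^{-t^2/2\sigma^2}\gamma_\sigma(x-t)=\frac{e^{-x^2/4\sigma^2}}{\sqrt{2\pi}\,\sigma}\ \mathbb Ee^{\mathrm iG(t-x/2)}.$$
Integrate against $\tau^{-1}V(t/\tau)\,dt$ and subtract the value at $t=0$. This gives
$$|Z*\gamma_\sigma(x)-\gamma_\sigma(x)|\le\frac{e^{-x^2/4\sigma^2}}{\sqrt{2\pi}\,\sigma}\,\Pr(\tau|G|>4).$$
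The probability is at most $2e^{-4\sigma^2/\tau^2}=2n^{-4}$. Hence $\|(Z-\delta_0)*\gamma_\sigma\|_1\le3n^{-4}$.

**Construction of the laws.** Since $\tau\le\sigma$, we have $1\le\int f\le\pi$ and
$$|Z'(t)|\le C\tau^{-2}(1+t^2/\tau^2)^{-1}e^{-t^2/2\sigma^2}.$$
If $|t'-t|\le\tau$, then $t'^2\ge t^2/2-\tau^2$. It follows that $|Z(t)-Z(t+b)|\le C|b|f(t)/\tau$ for $|b|\le\tau$. Define
$$\nu=\tfrac14(\delta_2+\delta_{-2})+\frac{f}{2\int f},\qquad\nu_b=\delta_b*\Big[\nu+\frac{1-\theta}\theta\big(Z-Z(\cdot+b)\big)\Big],$$
and $P=(1-\theta)\delta_0+\theta\nu$.

For $|b|\le c_0\theta\tau$ with $c_0$ small, the bracket is a probability law between $\nu/2$ and $3\nu/2$, with the same point masses as $\nu$. The claims on moments follow, because $\int e^{t^2/4}d\nu$ is universally bounded. Finally,
$$(1-\theta)\delta_0+\theta\nu_b-P*\delta_b=(1-\theta)\big[(\delta_0-Z)-\delta_b*(\delta_0-Z)\big],$$
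which gives the bound $6n^{-4}$. ∎

### B.2 Moving one atom

**Choice of $D'$.** For $u$ uniform on the sphere, $\mathbb E\|D^\top u\|_1\ge cp/\sqrt m$. For random signs $s$, we have $\mathbb E\|Ds\|^2=p$. So some $s\in\{\pm1\}^p$ gives a vector $w_0=Ds$ with
$$\|w_0\|\ge\max\{1,cp/\sqrt m\}.$$
Since $\|D\|^2\le1+(p-1)/2\le3p/4$, some atom, say $d_1$, satisfies $\langle d_1,w_0\rangle^2\le\frac34\|w_0\|^2$. Put
$$t=\min\Big\{c_0\theta\tau,\frac1{4\|w_0\|}\Big\},\qquad w=t\sum_{j\ge2}s_jd_j,\qquad d_1'=\frac{d_1+w}{\|d_1+w\|},$$
replacing $s$ by $-s$ if necessary so that $\langle d_1,w\rangle\ge0$.

Then $\|w\|\le1/2$ and $1\le\|d_1+w\|\le3/2$. Projection onto the unit ball is a contraction, so $\|d_1'-d_1\|\le1/2$. The component of $w$ orthogonal to $d_1$ has length at least $t\|w_0\|/2\gtrsim\min\{1,\beta\}$. Distinct atoms of $D$ are at distance at least one, for either sign. Hence $d_1'$ is at distance $\gtrsim\min\{1,\beta\}$ from every $\pm d_j$. Let $D'$ be $D$ with $d_1$ replaced by $d_1'$.

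**Choice of the laws.** Let $\omega$ be a uniform sign. Given $\omega$, the entries of $\xi$ are independent, with the following laws.

- For $D$: $\xi_1=\omega$, and $\xi_j\sim\nu_{\omega ts_j/2}$ for $j\ge2$.
- For $D'$: $\xi_1=\|d_1+w\|\,\omega$, and $\xi_j\sim\nu_{-\omega ts_j/2}$ for $j\ge2$.

Both are admissible. By Proposition 1 and Lemma 1, the two signals are within $3pn^{-4}$ in total variation of, respectively,
$$\chi_1\omega d_1+\tfrac12\omega w+x_0\qquad\text{and}\qquad\chi_1\omega(d_1+w)-\tfrac12\omega w+x_0 .$$
Here $x_0$ is the noisy signal generated by $d_2,\dots,d_p$ with i.i.d. coefficients of law $P$, independent of $(\chi_1,\omega)$. The two expressions coincide when $\chi_1=1$, and have the same law when $\chi_1=0$. The distance between the $n$-samples is therefore at most $6pn^{-3}\le6/n^2$.

**Preserving incoherence.** If $D\in\mathcal I_K$, draw $s$ at random instead. Since $\|Ds\|^2\le K^2p$, we have $\|Ds\|^2\ge p/2$ with probability at least $1/(2K^2)$. By Hoeffding's inequality, some such $s$ also satisfies $\|D^\top Ds\|_\infty\lesssim\sqrt{\log p}$. As $\sqrt p\ge p/(K\sqrt m)$, the argument above applies with $c=c(K)$. Moreover $\|D^\top w\|_\infty\lesssim\sqrt{\log(m)/m}$, so $D'\in\mathcal I_{K'}$. ∎

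## C Proof of Proposition 2

Let
$$\hat\varphi(u)=e^{\sigma^2\|u\|^2/2}\,\frac1n\sum_{l=1}^ne^{\mathrm i\langle u,x^l\rangle}.$$
On the ball $\|u\|\le1/(2\tau)$ the prefactor is at most $n^{1/8}$. Apply symmetrization and the contraction principle (Ledoux and Talagrand, 1991) to the 1-Lipschitz functions $\sin$ and $\cos-1$. Since $\mathbb E\|x\|^2\lesssim m$, we get
$$\mathbb E\sup_{\|u\|\le1/(2\tau)}|\hat\varphi(u)-\varphi(u)|\lesssim\frac{n^{1/8}}\tau\sqrt{\frac mn}.$$
This is at most $n^{-1/4}/2$ when $n\ge(m/\sigma)^C$ with $C$ large. By Markov's inequality, the supremum is at most $n^{-1/8}/2$ with probability at least $1-n^{-1/8}$.

Fix a sequence of admissible models in the class whose characteristic functions are dense, among those of all such models, for the uniform norm on the ball. Return the first one within $n^{-1/8}$ of $\hat\varphi$, or the first of the sequence if there is none. On the event above such a model exists, and it is $2n^{-1/8}$-close to the truth. ∎

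## D Proof of Proposition 3 for square dictionaries

In this section and the next, $\mathbb E$ and $\mathbb E'$ refer to the models with dictionaries $D$ and $D'$, and $\eta=m^{-B}$. The letters $\alpha,\chi,\xi$ denote the variables of the model in force. Expanding sines into exponentials gives the following consequence of closeness.

**(C)** For a product of at most $N$ factors $\sin\langle u,y\rangle$, each with $\|u\|\le1/(2N\tau)$, the two expectations differ by at most $\eta$.

We use the constants $c_1,s_0$ and the notation $X^{(i)}$ of Appendix F. Put
$$z=D^{-1}y,\quad z'=D'^{-1}y,\quad S=D^{-1}D',\quad S'=S^{-1},\quad T=\frac1{16K^3\tau}.$$
Under $\mathbb E$ we have $z=\alpha$ and $z'=S'\alpha$. Under $\mathbb E'$ we have $z=S\alpha$ and $z'=\alpha$. We may assume that $\theta$ is small, $T$ is large and $\eta\le\theta^4$. All the products of sines below are covered by (C) with $N=4$.

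**First step: matching the atoms.** For $t\le T$ we have $\mathbb E'\sin^2(tz_i)\le\theta+\eta\le2\theta$. Condition on $\xi$ and use $|1-\theta+\theta e^{2\mathrm ia}|\le\exp(-\theta\sin^2a)$. This yields
$$1-4\theta\le\mathbb E'\cos(2tz_i)\le\mathbb E'\exp\Big(-\theta\sum_l\sin^2(tS_{il}\xi_l)\Big).$$
Let $\Sigma$ be the sum of $t^2S_{il}^2$ over the indices $l$ with $t|S_{il}|\le s_0$. By (11), the sum of squared sines dominates a variable with values in $[0,\Sigma/16]$ and mean at least $c_1\Sigma/16$. It is thus at least $c_1\Sigma/32$ with probability at least $c_1/2$. Therefore $4\theta\ge\frac{c_1}2(1-e^{-\theta c_1\Sigma/32})$, and as $\theta$ is small,
$$\sum_{l:\ t|S_{il}|\le s_0}S_{il}^2\lesssim t^{-2}\qquad(t\le T).\tag{1}$$
The rows of $S$ have norm at least $K^{-2}$. Taking $t$ to be a large constant in (1), we see that every row has an entry of size $\gtrsim1$.

Suppose that $|S_{lj}|\gtrsim1$ and $i\ne l$. Apply Lemma 3 under $\mathbb E'$ to
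$$L_1=s_0z_l/S_{lj},\qquad L_2=\min\{T,s_0/|S_{ij}|\}\,z_i.$$
Under $\mathbb E$, the variables $\sin^2L_1$ and $\sin^2L_2$ have mean at most $\theta$, and their product has mean at most $\theta^2$. By (C), the lemma gives $\min\{T^2S_{ij}^2,s_0^2\}\lesssim\theta$. Hence
$$|S_{ij}|\lesssim\sqrt\theta/T.\tag{2}$$
The large entries of different rows thus lie in different columns. Reorder $D'$ so that $|S_{ii}|\gtrsim1$ for all $i$.

By (2), and (1) with $t=T$, we have $\sum_{l\ne i}S_{il}^2\lesssim T^{-2}$. Since $SS'=I$, this gives $|S_{ii}S'_{ii}-1|\lesssim1/T$, and so $|S'_{ii}|\gtrsim1$. Exchanging the two models in (2) then gives $|S'_{ij}|\lesssim\sqrt\theta$ for $i\ne j$.

**Second step: from $\sqrt\theta$ to $\theta$.** Fix $i\ne j$. With $t=cT$, set
$$Z=tS'_{ii}z_i,\qquad U=Z-tz_i'.$$
Under $\mathbb E$, the form $U$ does not involve $\alpha_i$, and $Z=0$ when $\chi_i=0$. Under $\mathbb E'$, we have $Z=U$ when $\chi_i=0$, and the coefficients of $\alpha_i$ and $\alpha_j$ in $U$ are
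$$a_i=t(S'_{ii}S_{ii}-1),\qquad a_j=tS'_{ii}S_{ij}.$$
Choose the constant $c\le1$ so that $|a_i|,|a_j|\le s_0$. Let $h=1$ or $h=\sin^2(s_0z_j')$. Applying (C) to $h\sin Z\sin U$ gives
$$\mathbb E'[h\sin^2U]\le\mathbb E[\chi_ih|\sin U|]+2\mathbb E'[\chi_ih|\sin U|]+\eta.\tag{3}$$

Take first $h=1$, and let $X=\mathbb E'\sin^2U+\eta$. Then (3) gives $X\lesssim\theta\sqrt X+\theta|a_i|+\eta$. Apply Lemma 3 under $\mathbb E'$, at index $i$, to $L_1=s_0z_i/S_{ii}$ and $L_2=U$. Since $\mathbb E[\sin^2L_1\sin^2U]\le\theta X$, we get $a_i^2\lesssim X+\eta/\theta$. It follows that
$$X\lesssim\theta^2,\qquad|a_i|\lesssim\theta.$$

Take next $h=\sin^2(s_0z'_j)$, and let $Y=\mathbb E'[h\sin^2U]+\eta$. The mean of $h$ is at most $2\theta$ in both models. Under $\mathbb E'$, the variable $h$ depends only on $\alpha_j$, and $h\le\chi_j$. By Cauchy–Schwarz,
$$\mathbb E'[\chi_ih|\sin U|]\le\theta\,\mathbb E'[h|\sin U^{(i)}|]+\theta|a_i|\,\mathbb E'[\chi_j|\xi_i|]\lesssim\theta\sqrt{\theta Y}+\theta^3.$$
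Under $\mathbb E$, we have $h\lesssim h^{(i)}+\theta\xi_i^2$, because $|S'_{ji}|\lesssim\sqrt\theta$. So
$$\mathbb E[\chi_ih|\sin U|]\lesssim\theta\sqrt{\theta Y}+\theta^2\sqrt X\lesssim\theta\sqrt{\theta Y}+\theta^3.$$
Now (3) gives $Y\lesssim\theta^3$.

Lemma 3 under $\mathbb E'$, at index $j$, with $L_1=s_0z_j'$ and $L_2=U$, yields $a_j^2\lesssim Y/\theta+X\lesssim\theta^2$. Thus $|S_{ij}|\lesssim\theta\tau$ for all $i\ne j$. Since $d_j'=\sum_iS_{ij}d_i$, the distance from $d'_j$ to the line spanned by $d_j$ is $\lesssim\sqrt m\,\theta\tau=\beta$. ∎

## E Proof of Proposition 3 for over-complete dictionaries

Put
$$\kappa=\frac k{\sqrt m},\quad\bar\mu=K\sqrt{\frac{\log m}m},\quad\rho=m^{-\epsilon/3},\quad\ell=\frac1{\tau\sqrt m},\quad\Lambda^2=1+\kappa^4+k\sqrt{\bar\mu}.$$
The hypotheses give $\beta=\tau\kappa\le m^{-\epsilon}$, $\kappa\le m^{1/16}$, $\theta\le m^{-7/16}$ and $k\tau^3\ge m^\epsilon$. Consequently
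$$\bar\mu\lesssim\sqrt\theta\le\min\{\beta,(\rho\tau)^3\},\qquad\ell\le\kappa,\qquad\Lambda^2\lesssim k(\rho\tau)^3.\tag{4}$$
Since $\beta\ge m^{-1/2}$, we may assume that $m$ is large.

Let $q=\lceil2/\epsilon\rceil$, so that $\beta^{2q}\le m^{-4}$. Let $N=2q+2$ and $\tau_1=2N\tau$. Call $\langle v,y\rangle$ and $\sin(\langle v,y\rangle/\tau_1)$, for unit vectors $v$, *elementary factors*.

Consider a product of at most $N$ elementary factors. Replace each linear factor $X$ by $\sin(hX)/h$, where $h=\eta^{1/(N+2)}$. This changes the expectation by $O(h^2p^{N+2})$ in each model. After the replacement, (C) bounds the difference between the two models by $\eta h^{-N}=h^2$. Each statistic compared below is a sum of $m^{O(1)}$ such products, with bounded coefficients. For $B$ large, its two expectations therefore **differ by at most $m^{-10}$**.

### E.1 Matching most of the atoms

Let $A\in\{D,D'\}$ and let $u$ be a unit vector. We claim that
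$$\|A^\top u\|_4^4\le\|A^\top u\|_\infty^2+O(\sqrt{\bar\mu}).\tag{5}$$
Indeed, let $s=\lceil\bar\mu^{-1/2}\rceil$. By Gershgorin's theorem, the $s$ largest squared entries of $A^\top u$ sum to at most $1+s\bar\mu$. Each of the others is then $O(1/s)$, and they sum to at most $K^2$. This proves (5).

Under $\mathbb E$, put $S=A^\top D$ and write $A^\top y=w+X$, where $w=\theta S\xi$ and $X_i=\sum_jS_{ij}(\chi_j-\theta)\xi_j$. Let $s_i^2=\sum_jS_{ij}^2\xi_j^2$. Then $\|s_i\|_{L^r}\lesssim1$ and $\|w\|_{L^r}\lesssim\theta\sqrt p\le\kappa$.

Given $\xi$, the variable $X_i$ is centered. Its second and third moments are at most $\theta s_i^2$ and $\theta s_i^3$ in absolute value, and its fourth moment is $\theta\sum_jS_{ij}^4\xi_j^4+O(\theta^2s_i^4)$. Hence
$$\mathbb E[(w_i+X_i)^4\mid\xi]=\theta\sum_jS_{ij}^4\xi_j^4+O\big(w_i^2+w_i^4+\theta^2s_i^4+\theta^2s_i^6\big).$$
Sum over $i$ and use $p\theta^2\le\kappa^2$. With $m_j=\mathbb E\xi_j^4$, which lies between one and a constant, we get
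$$\mathbb E\|A^\top y\|_4^4=\theta\sum_jm_j\|A^\top d_j\|_4^4+O(1+\kappa^4).$$
The same holds under $\mathbb E'$, with $m_j'$ and $d_j'$.

Let $a_j'=\|D^\top d_j'\|_\infty^2$ and $a_j=\|D'^\top d_j\|_\infty^2$. Compare the two expectations for $A=D$, using (5) and $\|D^\top d_j\|_4\ge1$. This gives
$$\theta\sum_jm_j\le\theta\sum_jm_j'a_j'+O(\Lambda^2).$$
Adding the symmetric inequality and using $a_j\le1$, we obtain $\theta\sum_j(1-a_j')\lesssim\Lambda^2$.

Two atoms of $D'$ with $a_j'\ge9/10$ cannot have the same nearest atom in $D$, since their correlation would be at least $4/5$. Match these atoms to their nearest ones, and match the rest arbitrarily. With suitable signs, $\|d_j'-d_j\|^2\le20(1-a_j')$ for every $j$. Therefore
$$\theta\|D'-D\|_F^2\lesssim\Lambda^2.\tag{6}$$

### E.2 Subtracting the visible coefficients

Fix an index $j$. For a unit vector $u$, let $u_i=\langle u,d_i\rangle$ and $\Gamma=\Gamma(u)=\{i\ne j:|u_i|\le\ell\}$. With $F(t)=t-\tau_1\sin(t/\tau_1)$, define
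$$Q_u=\langle u,y\rangle-\sum_{i\in\Gamma}u_iF(\langle d_i,y\rangle),\qquad\tilde Q_u=\langle u,y\rangle-\sum_{i\in\Gamma}u_iF(\alpha_i).$$
The first is a combination of elementary factors, and is the same function of $y$ in both models. We claim that in both models, for every fixed $r\ge2$,
$$\|Q_u-\tilde Q_u\|_{L^r}\lesssim\rho\beta.\tag{7}$$

Let $A\in\{D,D'\}$ be the dictionary in force, and put $\bar\alpha=\alpha-\theta\xi$. Then $D^\top y=\alpha+\zeta+\psi$, where
$$\zeta=(D^\top D-I)\bar\alpha,\qquad\psi=\theta(D^\top A-I)\xi+D^\top(A-D)\bar\alpha.$$
Lemma 4, (4) and (6) give $\|\zeta_i\|_{L^r}\lesssim\sqrt\theta$ for each $i$, and $\|\psi\|_{L^r}\lesssim\Lambda$.

The function $F$ is 2-Lipschitz, and $|F(t)|\lesssim\min\{|t|^3/\tau^2,\,t^2/\tau\}$. Use the first property when $\chi_i=1$ and the second when $\chi_i=0$. In both cases,
$$|F(\alpha_i+\zeta_i+\psi_i)-F(\alpha_i)|\lesssim\rho\tau\chi_i+\frac{|\zeta_i|^3}{(\rho\tau)^2}+\frac{\psi_i^2}{\rho\tau}.$$
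We have $\sum_i|u_i|\lesssim\sqrt m$, and Lemma 4 gives $\|\sum_{i\in\Gamma}\chi_i|u_i|\|_{L^r}\lesssim\kappa+\sqrt\theta+\ell\lesssim\kappa$. Therefore
$$\|Q_u-\tilde Q_u\|_{L^r}\lesssim\rho\tau\kappa+\frac{\sqrt m\,\theta^{3/2}}{(\rho\tau)^2}+\frac{\ell\Lambda^2}{\rho\tau}.$$
By (4) and $\sqrt m\,\theta\le\kappa$, each term is $\lesssim\rho\beta$. This proves (7).

### E.3 Locating every atom

**Upper bounds under $\mathbb E$.** Here $\tilde Q_u=\sum_i\chi_iu_if_i$, where $f_i=\tau_1\sin(\xi_i/\tau_1)$ on $\Gamma$ and $f_i=\xi_i$ elsewhere. Since $\sum_{i\notin\Gamma}|u_i|\le1+K^2/\ell$, its conditional mean given $\xi$ is controlled by
$$\theta\sum_i|u_i|\,\|f_i\|_{L^r}\lesssim\theta\tau\sqrt m+\theta(1+1/\ell)\lesssim\beta.\tag{8}$$
By Lemma 4, (4) and (7),
$$\mathbb E|Q_u|^r\lesssim\beta^r+\theta\sum_i|u_i|^r.\tag{9}$$
In particular $\mathbb EQ_u^2\lesssim\beta^2$.

**A lower bound under $\mathbb E'$.** As $j\notin\Gamma$, we have $\tilde Q_u=\langle u,d_j'\rangle\alpha_j+\tilde Q_u^{(j)}$. By (7), (9) and the comparison of expectations,
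$$\mathbb E'(\tilde Q_u^{(j)})^2\le2\mathbb E'\tilde Q_u^2\lesssim\beta^2.$$
Let $u,v$ be unit vectors. By (11) and Markov's inequality, the event
$$\chi_j=1,\qquad|\xi_j|\ge\tfrac12,\qquad|\tilde Q_u^{(j)}|,\ |\tilde Q_v^{(j)}|\le C\beta$$
has probability at least $c_1\theta/2$. By (7) with $r$ large, $|Q_u-\tilde Q_u|$ and $|Q_v-\tilde Q_v|$ are at most $\beta$ except with probability $o(\theta)$. Hence, after enlarging $C$,
$$\mathbb E'[Q_u^{2q}Q_v^2]\gtrsim\theta\,\big(|\langle u,d_j'\rangle|-C\beta\big)_+^{2q}\,\big(|\langle v,d_j'\rangle|-C\beta\big)_+^2.\tag{10}$$

**Conclusion.** Take first $u=v=d'_j$. Comparing (10) with (9) gives
$$\theta\lesssim m^{-4}+\theta\max_i|\langle d_i,d_j'\rangle|^{2q}.$$
Since $\theta\gtrsim1/m$, some $i$ satisfies $|\langle d_i,d_j'\rangle|\gtrsim1$.

Now take $u=d_i$, and let $v\perp d_i$ be a unit vector with $d_j'\in\operatorname{span}(d_i,v)$. We work under $\mathbb E$. We have $i\notin\Gamma(u)$, and $|u_l|\le\bar\mu$ for $l\ne i$. So Lemma 4, (7) and (8) give $\|Q_u-\alpha_i\|_{L^r}\lesssim\beta$. Thus
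$$\mathbb E[Q_u^{2q}Q_v^2]\lesssim\mathbb E[\alpha_i^{2q}\tilde Q_v^2]+\mathbb E[\alpha_i^{2q}(Q_v-\tilde Q_v)^2]+\beta^{2q}\|Q_v\|_{L^4}^2.$$
We bound the three terms in turn.

- Since $v_i=0$, the variable $\tilde Q_v$ does not involve $\chi_i$. Conditioning on $\xi$, the first term is at most
$$\theta\,\mathbb E\Big[\xi_i^{2q}\Big\{\Big(\theta\sum_lv_lf_l\Big)^2+\theta\sum_lv_l^2\xi_l^2\Big\}\Big],$$
where the $f_l$ are those associated with $v$. By (8) and (4), this is $\lesssim\theta\beta^2$.
- By Hölder's inequality and (7), the second term is $\lesssim\theta^{1-1/r}\rho^2\beta^2$. For $r$ large, this is $\lesssim\theta\beta^2$.
- By (9), the third term is $\lesssim m^{-4}\lesssim\theta\beta^2$.

Comparison with (10) gives $|\langle v,d_j'\rangle|\lesssim\beta$. So every atom of $D'$ lies within $O(\beta)$ of an atom of $D$, up to sign. By incoherence of $D'$ this assignment is injective, and hence a permutation. ∎

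## F Technical lemmas

### F.1 Control of total variation

**Lemma 1.** *Suppose that, given a random element $\omega$, the entries of $\alpha$ are independent with laws $P_j$, and those of $\alpha'$ are independent with laws $P_j'$. Then the total variation distance between $D\alpha+\sigma g$ and $D\alpha'+\sigma g$ is at most $\frac12\mathbb E\sum_j\|(P_j-P_j')*\gamma_\sigma\|_1$.*

*Proof.* Condition on $\omega$ and change one law at a time. When changing the $j$-th, condition also on the other coefficients and on the noise orthogonal to $d_j$. The signal is then a fixed function of $\alpha_j+\sigma\langle d_j,g\rangle$. ∎

**Lemma 2.** *If two laws $P,P'$ on $[-B_0,B_0]$ have the same moments up to order $L$, then*
$$\|(P-P')*\gamma_\sigma\|_1^2\le4\sum_{l>L}\frac{(B_0/\sigma)^{2l}}{l!}.$$

*Proof.* We have $\gamma_\sigma(x-t)/\gamma_\sigma(x)=\sum_l(t/\sigma)^l\,\mathrm{He}_l(x/\sigma)/l!$. The Hermite polynomials $\mathrm{He}_l(x/\sigma)$ are orthogonal in $L^2(\gamma_\sigma)$, with squared norms $l!$. Integrate in $t$ against $P-P'$, and bound the $L^1(\gamma_\sigma)$ norm by the $L^2(\gamma_\sigma)$ norm. ∎

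### F.2 Control of sparse sums

For a function $X$ of $(\chi,\xi)$, let $X^{(j)}$ be its value when $\chi_j$ is set to zero. The pair $(X^{(j)},\xi)$ is independent of $\chi_j$. If $X\ge0$, then $\mathbb EX^{(j)}\le2\mathbb EX$, because $\theta\le1/2$.

By admissibility and the Paley–Zygmund inequality, there are constants $c_1,s_0\in(0,1)$ such that
$$\Pr\big(\tfrac12\le|\xi_j|\le1/s_0\big)\ge c_1.\tag{11}$$
On this event, $|\sin(a\xi_j)|\ge|a|/4$ whenever $|a|\le s_0$.

**Lemma 3.** *Let $L_1,L_2$ be linear forms in $\alpha$, in which $\alpha_j$ has coefficients $s_0$ and $a$ respectively, with $|a|\le s_0$. If $\mathbb E\sin^2L_1$ is below a small constant, then*
$$a^2\lesssim\theta^{-1}\,\mathbb E[\sin^2L_1\sin^2L_2]+\mathbb E\sin^2L_2.$$

*Proof.* We may assume $a\ne0$ and $\mathbb E\sin^2L_2\le ca^2$ for a small constant $c$, as otherwise there is nothing to prove. By Markov's inequality, $|\sin L_1^{(j)}|\le s_0/8$ and $|\sin L_2^{(j)}|\le|a|/8$, except with probability $c_1/2$. With probability at least $c_1\theta/2$, these bounds hold together with $\chi_j=1$ and the event in (11). Since $|\sin(s+t)|\ge|\sin s|-|\sin t|$, we then have $|\sin L_1|\ge s_0/8$ and $|\sin L_2|\ge|a|/8$. ∎

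**Lemma 4.** *Let $r\ge2$, let $v_l$ be fixed vectors, and let $f_l$ be functions of $\xi$ with $\|f_l\|_{L^r}\lesssim1$. Then*
$$\Big\|\sum_l(\chi_l-\theta)f_lv_l\Big\|_{L^r}\lesssim\Big(\theta\sum_l\|v_l\|^2\Big)^{1/2}+\Big(\theta\sum_l\|v_l\|^r\Big)^{1/r}\lesssim\Big(\theta\sum_l\|v_l\|^2\Big)^{1/2}+\max_l\|v_l\|.$$

*Proof.* Rosenthal's inequality in Hilbert space (Pinelis, 1994) states that independent centered vectors $Y_l$ satisfy
$$\mathbb E\Big\|\sum_lY_l\Big\|^r\le C_r\Big[\Big(\sum_l\mathbb E\|Y_l\|^2\Big)^{r/2}+\sum_l\mathbb E\|Y_l\|^r\Big].$$
Apply it conditionally on $\xi$, then integrate using Minkowski's inequality. The second bound follows from $\sum_l\|v_l\|^r\le\max_l\|v_l\|^{r-2}\sum_l\|v_l\|^2$ and Young's inequality. ∎
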